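# THE CRITICAL RATIO OF STEP LENGTHS IN DISTRIBUTED LEARNING AUTOMATA FOR ACYCLIC STOCHASTIC SHORTEST PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

In one of the shortest path algorithms of Beigy and Meybodi, the step length of the automata is halved at each move from the destination back toward the source. In this paper, we ask whether any fixed ratio makes this idea work for all depths and arbitrarily small differences between path lengths. We consider reward-inaction automata on acyclic graphs satisfying an ordering condition, which holds, for example, for gamma lengths with a common scale and a unique shortest path. With uniform initial probabilities, the algorithm is shown to be $\epsilon$-optimal on all such graphs of out-degree at most $m$ if and only if the ratio is at least the root $\lambda_m$ of $(\lambda-1)\lambda^{-\lambda/(\lambda-1)}=1-1/m$. In particular $\lambda_2\approx4.4035$, so halving is not enough. The result follows from a criterion for arbitrary constant step lengths and initial probabilities, which is exact except on its boundary. The same critical ratio holds for hierarchical systems of automata in stationary environments with a unique best action.

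*Keywords*: Distributed learning automata, hierarchical learning automata, step length, $\epsilon$-optimality, stochastic graph

## 1. Introduction

Beigy and Meybodi [1] search for a path of minimum expected length by placing a learning automaton at each node of a stochastic graph. In such a network, a correct action looks bad until the automata after it have learned. Meanwhile its probability falls, and those automata lose the samples that they need. Two of the algorithms in [1] use larger steps near the destination. In algorithm 4, for which the convergence theorem of [1] is stated, the steps depend on the current action probabilities. In algorithm 3, they simply differ by a factor of two between consecutive nodes. Algorithm 3 was studied only by simulation, and it raises the following questions.

(1) Is the factor two sufficient?

(2) Is any factor sufficient for all depths and all differences between path lengths, and if so, which is the smallest?

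(3) Can a non-geometric choice of constant step lengths do better?

Earlier work on hierarchies of automata can be divided into two groups. The first obtains global results by giving the automata more information. Thathachar and Ramakrishnan [2] couple the step lengths to the action probabilities of higher levels, and hierarchical pursuit schemes [3] store reward estimates. The second group keeps constant step lengths. The closest work here is that of Thathachar and Phansalkar [4], whose convergence results are local. Armstrong [5] recently transferred those results to hierarchies without a broadcast response.

The same starvation effect is known in bandit problems [6]. Kao, Wei and Subramanian [7] overcome it by adding the regret bound of each level to the confidence bonus of the level above. Hou [8] uses forced uniform sampling and importance weights in an adversarial setting, and proves a lower bound on a comb-shaped tree. Leslie and Collins [9] study players whose learning rates have ratios tending to infinity. To our knowledge, neither the sufficiency of a fixed finite ratio for reward-inaction automata nor its critical value was known.

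In this paper, the three questions are answered for the ordered acyclic graphs defined in Section 2. Convergence is governed by the sign of a nested radical that does not involve the edge lengths. For three binary choices and halved steps, this radical is

$$-\tfrac12+\sqrt{-\tfrac12+\sqrt{\tfrac12}}\approx-0.045 .$$

Since it is negative, there is a graph on which algorithm 3 loses the shortest path with probability tending to one as the steps tend to zero. The radical is positive at all depths exactly when the ratio is at least $\lambda_m$.

As in [7], our proof passes a regret bound from one level to the next. The new point is that the worst case of this passage can be computed exactly. The use of supermartingales to bound the error of an automaton is classical [10], and the normalization by a predictable product in our converse is similar to one in [11].

Section 2 describes the model. The algorithm and its analysis are given in Section 3, numerical values in Section 4, and conclusions in Section 5.

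## 2. Stochastic Graph, Learning Automata, and Distributed Learning Automata

### 2.1. *Stochastic Graph*

Let $G$ be a finite directed acyclic graph in which every node lies on a path from the source $v_s$ to the destination $v_d$. Edge lengths are independent and positive, and have a finite exponential moment. A path $\pi$ from $v_s$ to $v_d$ has length $L_\pi$ with mean $\bar L_\pi$, and we put $d_\pi(T)=\mathrm{Prob}[L_\pi\le T]$.

We assume that the path of minimum mean length is unique, and denote it by $\pi^*=(v_1,\dots,v_{n+1})$. If $\pi$ passes through $v_i$, then $\pi[i]$ denotes the path that follows $\pi$ up to $v_i$ and follows $\pi^*$ afterwards.

**Definition 1.** $G$ is *ordered with gap* $\Delta\in(0,1]$ if there is an open interval $J$ containing all the means $\bar L_\pi$ such that

$$d_{\pi[i]}(T)-d_\pi(T)\ge\Delta \tag{1}$$

for all $T\in J$, all $i\le n$, and all paths $\pi$ through $v_i$ with $\pi\ne\pi[i]$.

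An assumption of this kind is natural, because comparison with a threshold need not rank lengths by their means. Condition (1) is a uniform version of the ordering of penalty probabilities used in the proof of lemma 4 of [1].

We call $G$ a *gamma graph* if its edge lengths have gamma distributions with a common scale. Every gamma graph is ordered. Indeed, $L_\pi$ is then gamma distributed with shape proportional to $\bar L_\pi$. Uniqueness of $\pi^*$ gives $\bar L_{\pi[i]}<\bar L_\pi$ whenever $\pi\ne\pi[i]$. For $T>0$, the gamma distribution function is continuous and strictly decreasing in the shape, so (1) follows by compactness.

A *comb* with $n$ branching nodes of degree $m$ is the following gamma graph of unit scale.

- It has a main path $(v_1,\dots,v_{n+1},v_d)$.
- It has side paths $(v_{2,j},\dots,v_{n+1,j},v_d)$ for $1\le j<m$.
- For $i\le n$ and $1\le j<m$, it has an *exit edge* $(v_i,v_{i+1,j})$ of shape $1+\delta_i$, where $0<\delta_i\le1$. All other edges have shape 1.

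The main path is the shortest one. A comb is *layered*, that is, all its paths from source to destination have the same number of edges.

### 2.2. *Learning Automata*

A linear reward-inaction ($L_{R-I}$) automaton with step length $h$ draws an action from its probability vector. If the action is rewarded, its probability $p$ becomes $p+h(1-p)$ and the other probabilities are multiplied by $1-h$. Otherwise nothing changes. All initial probabilities are assumed positive.

### 2.3. *Distributed Learning Automata*

Following [1], each node other than $v_d$ carries an $L_{R-I}$ automaton whose actions are its outgoing edges. Successive choices, starting from $v_s$, produce a path. Let $q_\pi(k)$ be the probability of producing $\pi$ at stage $k$, and let $q^*(k)=q_{\pi^*}(k)$. Let $p_i(k)$ be the probability that the automaton at $v_i$ chooses $(v_i,v_{i+1})$, and put $c_i=1-p_i(0)$.

## 3. The Proposed Algorithm

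Each node $v$ is given a fixed weight $w_v\in(0,1]$. The learning parameter is $a\in(0,1)$.

**Algorithm 1** Distributed learning automata with constant step lengths.

```
Set T_0 = 0
for k = 0, 1, 2, ... do
  Draw a path and observe a fresh sample L of its length
  if L <= T_k then
    Reward the action of each node v on the path, with step length a*w_v
  end if
  Let T_{k+1} be the average of the k+1 lengths observed so far
end for
```

The algorithm is *$\epsilon$-optimal* on $G$ if $\mathrm{Prob}[q^*(k)\to1]$ tends to one as $a\to0$. It *fails* on $G$ if $\mathrm{Prob}[q^*(k)\to0]$ tends to one as $a\to0$.

The *geometric rule with ratio* $\lambda\ge1$ is $w_v=\lambda^{1-H(v)}$ for $v\neq v_d$, where $H(v)$ is the largest number of edges on a path from $v$ to $v_d$. For $\lambda=1$ this gives algorithms 1 and 2 of [1]. For $\lambda=2$ on a layered graph it gives algorithm 3, as defined in Section 3 of [1].

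Write $w_i=w_{v_i}$ and $a_i=aw_i$, with $w_{v_d}=1$ by convention. With $t_+=\max(t,0)$, define

$$y_{n+1}=1,\qquad y_i=(y_{i+1})_+^{\,w_i/w_{i+1}}-c_i\qquad(i=n,\dots,1). \tag{2}$$

Theorem 1 shows that the sign of $y_1$ decides the worst-case behavior. We first need two lemmas.

**Lemma 1.** *There is $b>0$, depending only on $G$ and $J$, such that for every integer $K\ge1$,*

$$\mathrm{Prob}[T_k\notin J\text{ for some }k\ge K]\le b^{-1}e^{-bK}.$$

**Proof:** Choose $s>0$ with $[\min\bar L_\pi-s,\max\bar L_\pi+s]\subset J$. Then choose $t>0$ so that $E\,e^{\pm t(L_\pi-\bar L_\pi)}\le e^{ts/2}$ for all $\pi$. By successive conditioning and Markov's inequality, $T_k$ differs from the average of the means of the chosen paths by more than $s$ with probability at most $2e^{-kts/2}$. Summing over $k\geq K$ proves the lemma. ∎

From now on $d_\pi=d_\pi(T_k)$, and $E_k$ denotes expectation given the history before stage $k$. Let $x_i(k)$ be the conditional probability of visiting $v_i$, and let $\xi_i=p_i(k+1)-p_i(k)$. Define the *regret from* $v_i$ by

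$$R_i(k)=\sum_{\pi\ni v_i}q_\pi(k)\,(d_{\pi[i]}-d_\pi),$$

so that $R_{n+1}=0$. Let $f_i(k)$ be the part of this sum that comes from paths not using the edge $(v_i,v_{i+1})$.

**Lemma 2.** *If $G$ is ordered and $T_k\in J$, then $0\le f_i\le R_i\le1$, $R_i\le f_i+R_{i+1}$, $R_1\ge\Delta(1-q^*)$, and*

$$E_k\xi_i=a_i\,[\,p_if_i-(1-p_i)(R_i-f_i)\,], \tag{3}$$

$$E_k\xi_i^2\le a_i^2\,x_ip_i(1-p_i)\le a_i^2f_i/\Delta. \tag{4}$$

**Proof:** All terms of $R_i$ are non-negative by (1). If $\pi$ uses $(v_i,v_{i+1})$, then $\pi[i]=\pi[i+1]$, so $R_i-f_i\le R_{i+1}$. The bound on $R_1$ holds because $\pi[1]=\pi^*$.

Let $A=\sum_{\pi\ni v_i}q_\pi d_{\pi[i]}$. The number $d_{\pi[i]}$ depends only on the part of $\pi$ before $v_i$, and the action at $v_i$ is drawn independently of that part. Hence the edge $(v_i,v_{i+1})$ is used and rewarded with probability $p_iA-(R_i-f_i)$, in which case $\xi_i=a_i(1-p_i)$. Another action of $v_i$ is used and rewarded with probability $(1-p_i)A-f_i$, in which case $\xi_i=-a_ip_i$. This gives (3).

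These two probabilities are at most $x_ip_i$ and $x_i(1-p_i)$, respectively, and $f_i\ge\Delta x_i(1-p_i)$. This gives (4). ∎

**Theorem 1.** *(a) If $G$ is ordered and $y_1>0$, then there are $C,\gamma>0$, independent of $a$, such that*

$$\mathrm{Prob}[q^*(k)\to1]\ge1-Ce^{-\gamma/a}.$$

*(b) Let $m,n\ge2$, and let $w_1,\dots,w_n\in(0,1]$ and $c_1,\dots,c_n\in(0,1)$ give $y_1<0$. Then there is a comb with $n$ branching nodes of degree $m$ on which the algorithm, with these parameters at the branching nodes, satisfies*

$$\mathrm{Prob}[q^*(k)\to0]\ge1-Ce^{-\gamma/a}$$

*for some $C,\gamma>0$ independent of $a$.*

The idea is as follows. Suppose that the automata after $v_i$ accumulate a total regret $B$. For small steps, the correct action at $v_i$ survives if $e^{-a_iB}>c_i$. The total regret from $v_i$ is then at most about $-a_i^{-1}\ln(e^{-a_iB}-c_i)$, and iterating this bound gives (2). The bound is nearly attained when the automata are forced to learn one after another.

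For the proof, let $0<a\le\varepsilon\le1/2$ and $K=\lfloor\varepsilon/a\rfloor$, so that $|p_i(K)-p_i(0)|\le\varepsilon$. Let $\zeta$ be the first $k\ge K$ with $T_k\notin J$, or $\infty$ if there is none. Put $S_i(k)=\sum_{K\le l<k}R_i(l)$. Part (a) rests on the next lemma.

**Lemma 3.** *Let $G$ be ordered with gap $\Delta$ and let $0<\eta\le1$. Suppose that $u_1,\dots,u_n\in[\eta,1]$ and $u_{n+1}=1$ satisfy*

$$u_i^{1-\varepsilon}\le e^{-\varepsilon}\left(u_{i+1}^{\,w_i/w_{i+1}}-c_i-\varepsilon\right)\qquad(1\le i\le n). \tag{5}$$

*If $a\le\varepsilon\Delta\eta^2/6$, then with probability at least $1-\sum_{i=1}^n\exp(-\varepsilon^2\Delta\eta^2/(6a_i))$ we have*

$$S_i(\zeta)\le a_i^{-1}\ln(1/u_i)\qquad\text{for all }i.$$

**Proof:** Fix $i$ and write $h=a_i$, $p=p_i$ and $B=a_{i+1}^{-1}\ln(1/u_{i+1})$. Define

$$Z(k)=e^{-h(B-S_{i+1}(k))},\qquad X(k)=Z(k)-1+p(k).$$

Let $X_0$ be the expression in parentheses in (5). Then $X(K)\ge X_0$ and $e^{-\varepsilon}X_0\ge\eta$. Let $\nu$ be the first $k\ge K$ at which

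$$k=\zeta,\qquad\text{or}\qquad S_{i+1}(k+1)>B,\qquad\text{or}\qquad X(k)<e^{-\varepsilon}X_0.$$

This is a stopping time, because $R_{i+1}(k)$ is determined before stage $k$.

Let $K\le k<\nu$. Then $Z(k)\le Z(k+1)\le1$, and hence $\eta\le X(k)\le p(k)$ and $X(k+1)\le1$. Since $e^t\ge1+t$, we have

$$X(k+1)\ge X(k)(1+U),\qquad U=\frac{hZ(k)R_{i+1}(k)+\xi_i}{X(k)}.$$

Put $W=f_i+R_{i+1}$, so that $W\ge R_i$. Lemma 2 gives

$$E_kU\ge h\,\frac{ZR_{i+1}+pf_i-(1-p)R_{i+1}}{X}=h\left(R_{i+1}+\frac pXf_i\right)\ge hW, \tag{6}$$

and also

$$|U|\le\frac{2h}{\eta},\qquad E_kU^2\le\frac{2h^2W}{\Delta\eta^2}.$$

Let $\theta=\varepsilon\Delta\eta^2/(6h)$. Then $\theta\ge1$ and $\theta|U|\le1/6$, so

$$(1-|U|)^{\theta+2}\ge(1-|U|)^{3\theta}\ge\tfrac12 .$$

Taylor's formula therefore gives $(1+U)^{-\theta}\le1-\theta U+2\theta^2U^2$. Consequently

$$E_k(1+U)^{-\theta}\le1-\theta hW\left(1-\tfrac23\varepsilon\right)\le e^{-\theta(1-\varepsilon)hR_i}.$$

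It follows that

$$\Phi(k)=X(k)^{-\theta}e^{\theta(1-\varepsilon)hS_i(k)},$$

stopped at $\nu$, is a positive supermartingale with $\Phi(K)\le X_0^{-\theta}$. By the maximal inequality, outside an event of probability at most $e^{-\theta\varepsilon}$ it never exceeds $(e^{-\varepsilon}X_0)^{-\theta}$.

Assume that this bound holds. Since $S_i\ge0$ up to $\nu$, the third stopping condition does not occur. Since $X\le1$, we also have

$$e^{-(1-\varepsilon)hS_i(k)}\ge e^{-\varepsilon}X_0\ge u_i^{1-\varepsilon}$$

for all finite $k\in[K,\nu]$. Thus $S_i(\nu)\le h^{-1}\ln(1/u_i)$. If in addition $S_{i+1}(\zeta)\le B$, then $\nu=\zeta$.

Since $S_{n+1}=0$, the lemma follows by a union bound and downward induction on $i$. ∎

**Proof of theorem 1(a):** If $y_{i+1}\le0$, then $y_i\le0$. Hence all $y_i$ are positive. Define $u_i$ by equality in (5). As $\varepsilon\to0$ we have $u_i\to y_i$, so we may fix $\varepsilon$ for which all $u_i$ are defined and positive, and take $\eta=\min u_i$.

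By lemmas 1 and 3, for small $a$ we have $\zeta=\infty$ and $S_1(\infty)<\infty$ outside an event of probability at most $Ce^{-\gamma/a}$. Lemma 2 then gives $\sum_k(1-q^*(k))<\infty$. Increasing $C$ covers the remaining values of $a$. ∎

**Proof of theorem 1(b):** The proof has three stages.

*1) Choice of the graph.* Define $\bar y_{n+1}=1$ and

$$(1-\varepsilon)\,\bar y_i=(\bar y_{i+1})_+^{\,(1-\varepsilon)^2w_i/w_{i+1}}-c_i+2\varepsilon. \tag{7}$$

As $\varepsilon\to0$ we have $\bar y_1\to y_1$. Fix $\varepsilon<c_1/2$ with $\bar y_1<0$. It is enough to treat $a\le\varepsilon$.

For a comb take $J=(n,n+3)$. Let $g_i(T)=d_{\pi^*}(T)-d_\pi(T)$, where $\pi$ is any path that exits at $v_i$. On the closure of $J$, the function $g_i$ is continuous and positive, and it tends uniformly to zero with $\delta_i$. Starting from $\delta_n=1$, we can therefore choose $\delta_{n-1},\dots,\delta_1$ in turn so that $g_i\le\varepsilon^2g_{i+1}$ on $J$. This comb is ordered with gap $\Delta=\inf_Jg_1>0$.

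On the comb $x_i=p_1\cdots p_{i-1}$, $f_i=x_i(1-p_i)g_i$ and $R_i=x_ir_i$, where

$$r_{n+1}=0,\qquad r_i=p_ir_{i+1}+(1-p_i)g_i.$$

Equation (3) becomes $E_k\xi_i=a_ix_ip_i(1-p_i)(g_i-r_{i+1})$.

Let $\tau_i$ be the first $k\ge K$ with $p_{i+1}(k)\cdots p_n(k)\ge1-\varepsilon$. Then $K=\tau_n\le\tau_{n-1}\le\dots\le\tau_1\le\infty$. For $K\le k<\min(\tau_i,\zeta)$, a path from $v_{i+1}$ takes an exit with probability greater than $\varepsilon$, and so

$$r_{i+1}\ge\varepsilon g_{i+1}\ge g_i/\varepsilon. \tag{8}$$

*2) A martingale for each automaton.* For $K\le k<\zeta$ put

$$\rho_i(k)=\begin{cases}x_ip_i(r_{i+1}-g_i)&\text{if }k<\tau_i,\\ R_i&\text{if }k\ge\tau_i.\end{cases}$$

For $k<\tau_i$ we have $E_k\xi_i=-a_i\rho_i(1-p_i)$, and (8) gives $\rho_i\ge(1-\varepsilon)R_{i+1}$. For $k\ge\tau_i$, equation (3) gives $E_k\xi_i\le a_i\rho_ip_i$. In both cases $\Delta x_ip_i(1-p_i)\le\rho_i\le R_i$, so (4) gives $E_k\xi_i^2\le a_i^2\rho_i/\Delta$.

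Define the following processes, both stopped at $\zeta$:

$$D_i(k)=\prod_{K\le l<k}\frac1{1+a_i\rho_i(l)},\qquad M_i(k)=\sum_{K\le l<k}D_i(l+1)\,\big(\xi_i(l)-E_l\xi_i(l)\big).$$

Since $D_i(l+1)$ is determined before stage $l$, $M_i$ is a martingale. Its increments are at most $a_i$ in absolute value. The sum of its conditional variances is at most

$$\frac{a_i}\Delta\sum_lD_i(l+1)\,a_i\rho_i(l)=\frac{a_i}\Delta\sum_l\big(D_i(l)-D_i(l+1)\big)\le\frac{a_i}\Delta .$$

Freedman's inequality [12] states that a martingale starting at zero, with increments bounded by $h$ and total conditional variance at most $V$, ever reaches $\varepsilon$ with probability at most $\exp(-\varepsilon^2/(2V+2h\varepsilon))$. Hence

$$\mathrm{Prob}[M_i(k)\ge\varepsilon\text{ for some }k]\le e^{-\varepsilon^2\Delta/(3a_i)}.$$

Let $\mathcal E$ be the event that $\zeta=\infty$ and $M_i(k)<\varepsilon$ for all $i$ and $k$. By lemma 1, $\mathrm{Prob}[\mathcal E]\ge1-Ce^{-\gamma/a}$.

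On $\mathcal E$, summing the drift identity for $K\le k\le\tau_i$ gives

$$D_i(k)(1-p_i(k))=1-p_i(K)-M_i(k)\ge c_i-2\varepsilon. \tag{9}$$

For $k\ge\tau_i$, the drift inequality and the identity in (9) give

$$\begin{aligned}D_i(k)p_i(k)&\le D_i(\tau_i)p_i(\tau_i)+M_i(k)-M_i(\tau_i)\\&=D_i(\tau_i)-(1-p_i(K))+M_i(k)\\&\le D_i(\tau_i)-c_i+2\varepsilon.\end{aligned} \tag{10}$$

*3) The shortest path is lost.* Suppose that $\mathcal E$ occurs and $\tau_1<\infty$. Put $z_1=0$, $z_{n+1}=1$, and $z_i=e^{-a_iS_i(\tau_{i-1})}$ for $2\le i\le n$. Since $\ln(1+t)\ge(1-\varepsilon)t$ for $0\le t\le\varepsilon$,

$$D_i(\tau_i)\le e^{-(1-\varepsilon)^2a_iS_{i+1}(\tau_i)}=z_{i+1}^{\,(1-\varepsilon)^2w_i/w_{i+1}}.$$

For $i\ge2$ we have $p_i(\tau_{i-1})\ge1-\varepsilon$. We also have $D_i(\tau_{i-1})\ge z_i$, because $\rho_i\le R_i$. Apply (10) at $k=\tau_{i-1}$ for $i\ge2$, and at $k=\tau_1$ for $i=1$. This yields

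$$(1-\varepsilon)z_i\le z_{i+1}^{\,(1-\varepsilon)^2w_i/w_{i+1}}-c_i+2\varepsilon\qquad(1\le i\le n).$$

Comparison with (7) gives $z_i\le\bar y_i$ for all $i$. Thus $0=z_1\le\bar y_1<0$, a contradiction.

Therefore $\tau_1=\infty$ on $\mathcal E$, and (9) gives $1-p_1(k)\ge c_1-2\varepsilon>0$ for all $k\ge K$. From stage $K$ until $\min(\tau_1,\zeta)$, the process $p_1$ is a non-negative supermartingale with conditional mean decrement at least $a_1\Delta p_1(1-p_1)$. The sum of these decrements has expectation at most one, so it is almost surely finite. Hence $\sum_kp_1(k)<\infty$ almost surely on $\mathcal E$. Since $q^*\le p_1$, the theorem follows. ∎

We now apply the criterion to the geometric rule. For $\lambda>1$ let

$$\psi(\lambda)=\max_{0\le y\le1}\,(y^{1/\lambda}-y)=(\lambda-1)\,\lambda^{-\lambda/(\lambda-1)}, \tag{11}$$

and let $\psi(1)=0$. The maximum is attained at $y(\lambda)=\lambda^{-\lambda/(\lambda-1)}$. The function $\psi$ increases continuously and strictly from 0 to 1.

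For $m\ge2$ put $c=1-1/m$. The *critical ratio* $\lambda_m$ is the root of $\psi(\lambda)=c$, and we put $u_*=y(\lambda_m)$. Note that $\lambda_m>2$, since $\psi(2)=1/4$.

**Theorem 2.** *Let the algorithm use the geometric rule with ratio $\lambda$ and uniform initial probabilities.*

*(a) If $\lambda\ge\lambda_m$, it is $\epsilon$-optimal on every ordered graph of out-degree at most $m$.*

*(b) If $1\le\lambda<\lambda_m$, it fails on some layered gamma graph of out-degree at most $m$.*

*(c) If $\lambda>\lambda_m$, there is $\gamma>0$, depending only on $m$ and $\lambda$, with the following property. On every ordered graph of out-degree at most $m$ and gap $\Delta$, and for every $a\le\gamma\Delta$,*

$$\sum_{k\ge0}(1-q^*(k))\le\frac{1+\ln(1/u_*)}{\Delta\,a_1}$$

*outside an event of probability at most*

$$2e^{-\gamma\Delta/a}+\mathrm{Prob}\big[T_k\notin J\text{ for some }k\ge\lfloor\gamma/a\rfloor\big]. \tag{12}$$

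The first term of (12) depends on the graph only through $\Delta$. The second concerns the dynamic threshold and is bounded in lemma 1.

**Proof:** We have $c_i\le c$, and $w_i/w_{i+1}\le1/\lambda$ for $i<n$.

(a) If $y_{i+1}\ge u_*$, then $y_i\ge u_*^{1/\lambda_m}-c=u_*$. Hence $y_1\geq u_*>0$, and theorem 1(a) applies.

(b) On a comb with $n$ branching nodes of degree $m$ we have $y_1=t_n$, where

$$t_0=1,\qquad t_{j+1}=(t_j)_+^{1/\lambda}-c. \tag{13}$$

While $t_j\ge0$, we have $t_{j+1}\le t_j-(c-\psi(\lambda))$. Since $\psi(\lambda)<c$, some $t_n$ is negative, and theorem 1(b) applies.

(c) Now $u_*^{1/\lambda}-c>u_*$. Hence there is $\varepsilon=\varepsilon(m,\lambda)\in(0,1/2]$ for which (5) holds with $u_1=\dots=u_n=\eta=u_*$. Put $\gamma=\varepsilon^2u_*^2/6$. Since $a_i\le a\lambda^{i-n}$, the exceptional probability in lemma 3 is at most

$$\sum_{j\ge0}e^{-\lambda^j\gamma\Delta/a}\le\sum_{j\ge0}e^{-(1+j)\gamma\Delta/a}\le2e^{-\gamma\Delta/a}.$$

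Since $\gamma\le\varepsilon$, the second term of (12) bounds $\mathrm{Prob}[\zeta<\infty]$. Outside these two events, lemmas 2 and 3 give

$$\sum_k(1-q^*(k))\le K+\frac{\ln(1/u_*)}{\Delta a_1},$$

and $K\le1/(\Delta a_1)$. ∎

The next corollary shows how deep a graph must be before a subcritical ratio can fail. Let $N(\lambda)$ be the first index $j$ with $t_j<0$ in (13).

**Corollary 1.** *In the setting of theorem 2, let $1\le\lambda<\lambda_m$. The algorithm fails on a comb with $N(\lambda)$ branching nodes of degree $m$. It is $\epsilon$-optimal on every ordered graph of out-degree at most $m$ whose shortest path has at most $N(\lambda)-2$ nodes with more than one action. Moreover, with $\pi=3.14\ldots$,*

$$N(\lambda)\sim\pi\sqrt{\frac{2\lambda_m}{(\lambda_m-\lambda)\ln\lambda_m}}\qquad\text{as }\lambda\uparrow\lambda_m.$$

**Proof:** Under the geometric rule, a node with one action does not decrease a positive value in (2). Also $t_j>0$ for $j\le N(\lambda)-2$. The first two claims therefore follow from theorem 1.

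The last claim is the usual computation of the passage time near a tangency [13]. The decrement in (13) is $\phi(y)=y+c-y^{1/\lambda}$, which has its minimum at $y(\lambda)$. Using $\psi'/\psi=\ln\lambda/(\lambda-1)^2$, we find

$$A:=\phi(y(\lambda))\sim\frac{c\,(\lambda_m-\lambda)\ln\lambda_m}{(\lambda_m-1)^2},\qquad B:=\tfrac12\phi''(y(\lambda))\to\frac{(\lambda_m-1)^2}{2c\lambda_m}.$$

Fix a small $s>0$. Outside the interval $|y-y(\lambda)|\le s$, the decrement is bounded below uniformly as $\lambda\uparrow\lambda_m$, so $O_s(1)$ steps are spent there. Inside it,

$$\phi'(y)=O(s),\qquad\phi(y)=(1+O(s))\big(A+B(y-y(\lambda))^2\big).$$

Hence each step inside the interval contributes $1+O(s)$ to $\int dy/\phi(y)$. Integrating gives

$$N(\lambda)=(1+O(s))\frac{\pi}{\sqrt{AB}}+O_s(1).$$

Let $\lambda\uparrow\lambda_m$ and then $s\to0$. ∎

Over $n$ levels, the critical geometric rule spreads the step lengths by a factor $\lambda_m^{n-1}$. No other choice of constant step lengths saves more than one factor $\lambda_m$.

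**Corollary 2.** *Let $n\ge2$. If the algorithm with weights $w_1,\dots,w_n$ and uniform initial probabilities is $\epsilon$-optimal on every comb with $n$ branching nodes of degree $m$, then $w_n/w_1\ge\lambda_m^{n-2}$.*

**Proof:** Theorem 1(b) gives $y_1\ge0$, so $y_2,\dots,y_n$ are positive. By (11), $t-c\le t^{\lambda_m}$ for $0\le t\le1$. Hence $y_i\le y_{i+1}^{\lambda_mw_i/w_{i+1}}$ for $2\le i<n$. Since $y_n=1/m$,

$$\frac1m\le c\le y_2^{\,w_1/w_2}\le m^{-\lambda_m^{n-2}w_1/w_n}.$$

Comparing exponents proves the claim. ∎

Finally, the ordering condition holds automatically in the classical hierarchical system.

**Corollary 3.** *Consider a complete $m$-ary tree of depth $n$ of $L_{R-I}$ automata, with uniform initial probabilities and step length $a\lambda^{i-n}$ at level $i$, where $\lambda\geq1$. This system is $\epsilon$-optimal for all $n$ and all stationary binary-response environments with a unique best leaf if and only if $\lambda\ge\lambda_m$.*

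*For $\lambda>\lambda_m$, let $\gamma$ be as in theorem 2(c), and let $\Delta$ be the difference between the two largest reward probabilities. If $a\le\gamma\Delta$, the error probability is at most $2e^{-\gamma\Delta/a}$ at every depth.*

**Proof:** Apart from lemma 1, the proofs above use the environment only through the conditional reward probabilities $d_\pi$. In a tree $\pi[i]=\pi^*$, so (1) holds at every stage and we may take $\zeta=\infty$.

For the converse, give the best leaf reward probability 1. Give reward probability $1-\varepsilon^{2(n+1-i)}$ to every leaf whose path leaves $\pi^*$ at level $i$. Then $g_i=\varepsilon^2g_{i+1}$, and the proof of theorem 1(b) applies. ∎

## 4. Numerical Results

Tables 1 and 2 are obtained by evaluating (11) and (13). They are not simulation results.

Table 1. The critical ratio

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\lambda_m$ | 4.4035 | 8.63 | 13.35 | 18.41 | 46.9 |

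Table 2. The criterion for two actions

| $\lambda$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $N(\lambda)$ |
|---|---|---|---|---|---|---|
| 1 | 0.5 | 0 | −0.5 | | | 3 |
| 2 | 0.5 | 0.207 | −0.045 | | | 3 |
| 3 | 0.5 | 0.294 | 0.165 | 0.048 | −0.136 | 5 |
| 4 | 0.5 | 0.341 | 0.264 | 0.217 | 0.182 | 10 |

These values and the results of Section 3 lead to the following observations.

(1) With uniform initial probabilities, halving is $\epsilon$-optimal on ordered graphs of out-degree at most two whose shortest path involves at most two choices. It can fail with three.

(2) The ratio 4 cannot fail in this class of graphs until the shortest path involves ten choices. Experiments on small graphs may therefore suggest that a subcritical ratio is safe.

(3) Since $-\ln\psi(\lambda)\sim(\ln\lambda)/\lambda$ as $\lambda\to\infty$, the critical ratio satisfies $\lambda_m\sim m\ln m$.

(4) The guarantee has an unavoidable cost in time. Under the hypothesis of corollary 2, the source has step length at most $\lambda_m^{2-n}$. It then needs at least $(P-1/m)\lambda_m^{n-2}$ stages to raise any path probability to a level $P>1/m$.

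## 5. Conclusion

In this paper we determined the ratio that is needed in the step-halving algorithm of Beigy and Meybodi. On ordered acyclic graphs of out-degree at most $m$, with uniform initial probabilities, geometric step lengths guarantee $\epsilon$-optimality exactly when the ratio is at least $\lambda_m$. The automata need no reward estimates, forced exploration or exchange of action probabilities.

These are worst-case results about finding the shortest path exactly. In our counterexamples the path found is only slightly longer than the shortest one. Graphs with cycles and the boundary case $y_1=0$ of theorem 1 have not been treated.

## References

1. H. Beigy and M. R. Meybodi, "Utilizing Distributed Learning Automata to Solve Stochastic Shortest Path Problems," *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, vol. 14, pp. 591–615, 2006.
2. M. A. L. Thathachar and K. R. Ramakrishnan, "A Hierarchical System of Learning Automata," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. SMC-11, no. 3, 1981.
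3. R. O. Omslandseter, L. Jiao, X. Zhang, A. Yazidi, and B. J. Oommen, "The Hierarchical Discrete Learning Automaton Suitable for Environments with Many Actions and High Accuracy Requirements," *Lecture Notes in Computer Science*, vol. 13151, pp. 507–518, 2022.
4. M. A. L. Thathachar and V. V. Phansalkar, "Convergence of Teams and Hierarchies of Learning Automata in Connectionist Systems," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 25, pp. 1459–1469, 1995.
5. J. Armstrong, "Hierarchical Learning Automata Without a Shared Reinforcement Signal: Recovering the Environment Response From Action-Probability Changes," arXiv:2605.00921, 2026.
6. A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a Band of Bandit Algorithms," in *Proceedings of the Conference on Learning Theory*, 2017.
7. H. Kao, C.-Y. Wei, and V. Subramanian, "Decentralized Cooperative Reinforcement Learning with Hierarchical Information Structure," in *Proceedings of Algorithmic Learning Theory*, 2022. arXiv:2111.00781.
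8. I-H. Hou, "Distributed No-Regret Learning for Multi-Stage Systems with End-to-End Bandit Feedback," in *Proceedings of ACM MobiHoc*, 2024. arXiv:2404.04509.
9. D. S. Leslie and E. J. Collins, "Convergent Multiple-Timescales Reinforcement Learning Algorithms in Normal Form Games," *Annals of Applied Probability*, vol. 13, pp. 1231–1251, 2003.
10. S. Lakshmivarahan and M. A. L. Thathachar, "Bounds on the Convergence Probabilities of Learning Automata," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. SMC-6, pp. 756–763, 1976.
11. D. Lamberton and G. Pagès, "How Fast Is the Bandit?," arXiv:math/0510351, 2005.
12. D. A. Freedman, "On Tail Probabilities for Martingales," *Annals of Probability*, vol. 3, pp. 100–118, 1975.
13. Y. Pomeau and P. Manneville, "Intermittent Transition to Turbulence in Dissipative Dynamical Systems," *Communications in Mathematical Physics*, vol. 74, pp. 189–197, 1980.
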